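\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{\mathit{top}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Strategy-Proof Voting with i.i.d.~Beliefs and without Anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McLennan proved that, with at least three candidates, random dictatorship is the only anonymous and Pareto efficient voting rule that is strategy-proof w.r.t.~all i.i.d.~beliefs. Leung, Lui, and Pass proved a robust version. We ask what remains of these results without anonymity, where there are even deterministic rules that are not dictatorial. We show that, with at least three candidates, a rule is unanimous and strategy-proof w.r.t.~all i.i.d.~beliefs if and only if, at each belief, there is a weighted random dictatorship that offers every voter the same expected lottery for every ballot. For almost every belief, a deterministic unanimous rule that is strategy-proof w.r.t.~\emph{that one belief} already has this property there. For rules that are strategy-proof w.r.t.~all i.i.d.~beliefs but violate unanimity with probability $\eps$, with $n$ voters and a fixed number of candidates, the error is $O(\eps)$ on average over beliefs but can be of order $\eps n$. Finally, every weighted random dictatorship can be imitated by a deterministic rule that is exactly strategy-proof w.r.t.~all i.i.d.~beliefs, with an error in the weights that is exponentially small in $n$ at every belief other than a point mass.
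\end{abstract}

\section{Introduction}

With three or more candidates, the only deterministic onto voting rules under which lying never pays are the dictatorships \cite{Gib73,Sat75}. Among Pareto efficient randomized rules, the only ones are the \emph{weighted random dictatorships}, which draw a voter from a fixed distribution and elect her top choice \cite{Gib77}.

These theorems protect against a liar who knows all the other ballots. A more modest goal is to protect against a liar who regards the other ballots as independent samples from one distribution. McLennan \cite{McL11} showed that an anonymous Pareto efficient rule that meets this goal for all such \emph{i.i.d.~beliefs} is the random dictatorship with equal weights. Leung, Lui, and Pass \cite{LLP15} replaced Pareto efficiency by a very weak unanimity condition that may fail with probability $\eps$, and showed that the rule is then $O(\eps)$-close to that random dictatorship.

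Unlike the classical theorems, both results assume anonymity, and both need it. Consider the \emph{kingmaker} rule, familiar from implementation theory \cite{HS78}: the ballot of voter 3 determines whether the top choice of voter 1 or that of voter 2 is elected. Voters 1 and 2 have no reason to lie. Under an i.i.d.~belief neither does voter 3, since the other two look the same to her. This rule is deterministic, Pareto efficient, and not dictatorial. What, then, is the Gibbard-Satterthwaite theorem for i.i.d.~beliefs? Can a designer who treats voters differently offer them anything new?

We show that she cannot. Call two rules \emph{equivalent} at a belief if every voter, for every ballot that she might cast, expects the same lottery over candidates under both. In the next statement, a rule is unanimous if it elects the common top choice whenever all ballots are identical.

\begin{theorem}[Informal]
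Assume three or more candidates. A rule is unanimous and strategy-proof w.r.t.~all i.i.d.~beliefs if and only if it is equivalent, at each belief, to some weighted random dictatorship. Moreover, for almost every i.i.d.~belief, every deterministic unanimous rule that is strategy-proof w.r.t.~that single belief is equivalent there to a weighted random dictatorship.
\end{theorem}

The second statement settles a case that is not covered by the theorem of Majumdar and Sen \cite{MS04}. They proved that deterministic unanimous rules are dictatorial under \emph{generic independent} beliefs, where each voter's ballot has its own distribution. The i.i.d.~beliefs form a null set among these, and the kingmaker rule shows that their conclusion fails at every one of them.

We also prove a robust version of the first statement. The main technical concern in \cite{LLP15} is to obtain an error of $O(\eps)$ rather than $O(\eps n)$ for $n$ voters. Without anonymity both orders occur: the error is $O(\eps)$ on average over beliefs, but can be of order $\eps n$ at the worst belief.

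It remains to ask which random dictatorships can be imitated by deterministic rules. In a large election all of them can, to very high accuracy.

\begin{theorem}[Informal]
For any target weights, there is a deterministic, neutral, Pareto efficient rule that is exactly strategy-proof w.r.t.~all i.i.d.~beliefs and has the following property. At every belief that gives no ballot probability above $1-\eta$, it is equivalent to a random dictatorship whose weights are within $O(e^{-\eta n/56})$ of the target. With three or more candidates, $\eta\le1/3$, and no target weight above $1/2$, this is optimal up to the constants.
\end{theorem}

Earlier derandomizations of random dictatorship give different guarantees. Carroll \cite{Car13} keeps anonymity and leaves a small positive gain from lying. Walsh \cite{Wal23} asks the voters for additional integers, which they choose at random in equilibrium. Our rule uses only ordinary ballots. It combines the randomness extraction of von Neumann and Elias \cite{vN51,Eli72} with impartial selection in the sense of Holzman and Moulin \cite{HM13}.

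\section{Preliminaries}

There are $n$ voters, indexed by $[n]=\{1,\dots,n\}$, and a set $\C$ of $m\ge3$ candidates. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$. Let $\P$ be the set of strict total orders on $\C$, which we call \emph{orderings} or \emph{ballots}, and let $\tp(P)$ be the first candidate of $P$. We write $\Delta(S)$ for the set of distributions on a finite set $S$. Lotteries over candidates are vectors in $\R^\C$, the lottery $e_x$ elects $x$ surely, and $\|\cdot\|$ is the maximum norm.

A \emph{voting rule} is a map $v:\P^n\to\Delta(\C)$. It is \emph{deterministic} if all its values are of the form $e_x$, and such a rule is \emph{onto} if every $e_x$ occurs. A rule is \emph{neutral} if renaming the candidates renames the outcome accordingly. It is \emph{Pareto efficient} if it never elects a candidate whom all voters rank below one other candidate. We use the following condition from \cite{LLP15}.

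\begin{definition}[$\eps$-weak unanimity]
A rule $v$ satisfies \emph{$\eps$-weak unanimity} if, for every $P\in\P$, the lottery $v(P,\dots,P)$ gives $\tp(P)$ probability at least $1-\eps$. For $\eps=0$ we call $v$ \emph{weakly unanimous}.
\end{definition}

\subsection{Beliefs and Equivalence to Random Dictatorship}

A \emph{belief} is a distribution $\phi\in\Delta(\P)$, and $\delta_P$ is the point mass at $P$. Let $\phi_{yx}$ be the probability under $\phi$ that $y$ is ranked above $x$, and let $p(\phi)=\sum_P\phi(P)e_{\tp(P)}$ be the distribution of the top choice. For a rule $v$, put
\[
F(\phi)=\E_{\vec P\sim\phi^n}[v(\vec P)],\qquad
F_i(P,\phi)=\E_{\vec P_{-i}\sim\phi^{n-1}}[v(\vec P_{-i},P)].
\]
Thus $F_i(P,\phi)$ is the lottery that voter $i$ expects if she casts $P$. Superscripts, as in $F^x$ and $p^x$, denote coordinates.

\begin{definition}[Strategy-proofness]
A rule is \emph{strategy-proof w.r.t.~$\phi$} if $u\cdot F_i(P,\phi)\ge u\cdot F_i(P',\phi)$ for all $i\in[n]$, all $P,P'\in\P$, and all utility functions $u\in[0,1]^\C$ that order the candidates as $P$ does. It is \emph{weakly strategy-proof} if this holds for every belief $\phi$.
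\end{definition}

For $w\in\Delta([n])$, the \emph{random dictatorship with weights $w$} is the rule $\vec P\mapsto\sum_iw_ie_{\tp(P_i)}$. Under it, voter $i$ expects $w_ie_{\tp(P)}+(1-w_i)p(\phi)$ from casting $P$. From now on, a random dictatorship may have any weights.

\begin{definition}[Equivalence]
The \emph{distance of $v$ from random dictatorship at $\phi$} is
\[
\rho(\phi)=\min_{w\in\Delta([n])}\ \max_{i\in[n],\,P\in\P}\
\bigl\|F_i(P,\phi)-w_ie_{\tp(P)}-(1-w_i)p(\phi)\bigr\|.
\]
If $\rho(\phi)=0$, then $v$ is \emph{equivalent at $\phi$ to a random dictatorship}, and we denote the weights by $\lambda(\phi)$.
\end{definition}

These weights are unique, since for any $P,P'$ with $\tp(P')=y\ne\tp(P)$ we have
\begin{equation}\label{eq:weights}
\lambda_i(\phi)=F_i^y(P',\phi)-F_i^y(P,\phi).
\end{equation}

\section{Impossibility without Anonymity}

We call a belief \emph{generic} if every polynomial with rational coefficients that vanishes at it vanishes on all of $\Delta(\P)$. The other beliefs lie in countably many null sets, so almost every belief is generic. This section proves three theorems.

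\begin{theorem}\label{thm:all}
Let $m\ge3$. A voting rule is weakly strategy-proof and weakly unanimous if and only if it is equivalent at every belief to a random dictatorship. For deterministic rules, ``weakly unanimous'' may be replaced by ``onto''.
\end{theorem}

\begin{theorem}\label{thm:one}
Let $m\ge3$, and let $\phi$ be generic. Let $v$ be a weakly unanimous rule that is deterministic, or more generally has rational selection probabilities. If $v$ is strategy-proof w.r.t.~$\phi$, then it is equivalent at $\phi$ to a random dictatorship.
\end{theorem}

\begin{theorem}\label{thm:robust}
Let $m\ge3$, and let $v$ be weakly strategy-proof and satisfy $\eps$-weak unanimity. Then:
\begin{enumerate}
\item[(a)] the average of $\rho(\phi)$ over a uniformly random $\phi\in\Delta(\P)$ is $O(\eps)$;
\item[(b)] $\rho(\phi)=O(\eps\sqrt{n/\alpha})$ whenever $\phi_{yx}\ge\alpha>0$ for all distinct $x,y$;
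\item[(c)] $\rho(\phi)=O(\eps n)$ for every $\phi$.
\end{enumerate}
\end{theorem}

Equivalence determines welfare. Suppose that a voter with ordering $P$ has utility function $u_P$, and put $A=\E_{P\sim\phi}[u_P(\tp(P))]$ and $B=\E_{P\sim\phi}[u_P\cdot p(\phi)]$. Under the rules of Theorems \ref{thm:all} and \ref{thm:one}, the expected total utility is $\sum_i(\lambda_iA+(1-\lambda_i)B)=A+(n-1)B$. This is exactly what a dictatorship achieves.

In Appendix \ref{app:examples} we show that the orders $\eps\sqrt n$ and $\eps n$ are attained, and that Theorem \ref{thm:one} fails on a dense set of non-generic beliefs. We also show that weak unanimity cannot be replaced by the super-weak unanimity of \cite{LLP15}.

Let us explain what has to be added to earlier work. Shuffling the ballots at random makes a weakly strategy-proof rule anonymous without changing $F$. Hence \cite{McL11,LLP15} already control $F$ for such rules. But shuffling erases the individual voters' lotteries, which are our subject. We recover them from the \emph{derivatives} of $F$. The derivative along a swap of two adjacent candidates is the sum of the effects that the individual voters have when they make this swap. Strategy-proofness gives all these effects the same sign, so they cannot cancel. We determine the derivatives by polynomial identities alone, and need the signs only at the belief under study. This is why one generic belief suffices.

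A \emph{swap} is a pair $s=(P,P')$, where some $x$ is directly above some $y$ in $P$, and $P'$ results from exchanging them. We say that $s$ \emph{raises $y$ over $x$}, and put $e_s=e_y-e_x$. The swap is a \emph{top swap} if $x=\tp(P)$, and a \emph{lower swap} otherwise. Any two orderings are joined by a \emph{direct chain} of swaps, which exchanges once each pair on which they disagree, and exchanges no other pair.

Our first lemma is a standard observation that goes back to Gibbard \cite{Gib77}.

\begin{lemma}\label{lem:swap}
Let $v$ be strategy-proof w.r.t.~$\phi$. For every voter $i$ and swap $s=(P,P')$, there is a number $d_{i,s}\ge0$ such that $F_i(P',\phi)-F_i(P,\phi)=d_{i,s}e_s$.
\end{lemma}

\begin{proof}
The indicator of an initial segment of $P$ is a limit of utility functions for $P$. Hence $F_i(P,\phi)$ gives this segment at least as much mass as $F_i(P',\phi)$ does, and the same holds with $P$ and $P'$ exchanged. Let $s$ raise $y$ over $x$. The two lotteries agree on all common initial segments of $P$ and $P'$, and so on every candidate other than $x$ and $y$. The initial segment of $P'$ that ends in $y$ gives the sign.
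\end{proof}

We regard $F$ as a polynomial on the affine hull of $\Delta(\P)$. For a swap $s=(P,P')$, let $\partial_s$ be the derivative in the direction $\delta_{P'}-\delta_P$. The product rule gives
\begin{equation}\label{eq:derivative}
\partial_sF(\phi)=\sum_{i=1}^n\bigl(F_i(P',\phi)-F_i(P,\phi)\bigr).
\end{equation}
Call $v$ \emph{responsive on average} if, for every swap $s$, the vector $\partial_sF$ is everywhere a multiple of $e_s$. The next lemma is an averaged form of Gibbard's pairwise responsiveness and pairwise isolation, which are also the starting point of \cite{McL11,LLP15}.

\begin{lemma}\label{lem:responsive}
Suppose that $v$ is weakly strategy-proof, or that $v$ has rational selection probabilities and is strategy-proof w.r.t.~a generic belief. Then $v$ is responsive on average. Moreover, if $v$ is responsive on average and $s$ raises $y$ over $x$, then there is a polynomial $D_s$ in one variable such that
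\[
\partial_sF(\phi)=D_s(\phi_{yx})\,e_s\qquad\text{for all }\phi.
\]
\end{lemma}

\begin{proof}
Let $z\notin\{x,y\}$. By Lemma \ref{lem:swap} and \eqref{eq:derivative}, the polynomial $\partial_sF^z$ vanishes at every belief w.r.t.~which $v$ is strategy-proof. Under either hypothesis it therefore vanishes identically. The coordinates of $\partial_sF$ sum to zero, so $v$ is responsive on average.

Now write $\partial_sF=g_se_s$, and let $s'$ exchange a pair other than $\{x,y\}$. Since derivatives commute, $(\partial_{s'}g_s)e_s=(\partial_sg_{s'})e_{s'}$. The vectors $e_s$ and $e_{s'}$ are linearly independent, so $\partial_{s'}g_s=0$. By following a direct chain, we see that $g_s$ is constant in the direction $\delta_Q-\delta_{Q'}$ whenever $Q$ and $Q'$ agree on $\{x,y\}$. These vectors span all directions in the affine hull along which $\phi_{yx}$ is constant. Thus $g_s$ is a polynomial in $\phi_{yx}$.
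\end{proof}

Next we use unanimity to determine the polynomials $D_s$. Let $b_{n,k}(t)=\binom nkt^k(1-t)^{n-k}$. These polynomials are linearly independent and sum to $1$.

\begin{lemma}\label{lem:derivatives}
Let $v$ be responsive on average and satisfy $\eps$-weak unanimity.
\begin{enumerate}
\item[(a)] If $s$ is a lower swap, then $D_s$ is the derivative of $\sum_kc_kb_{n,k}$ for some $c_0,\dots,c_n\in[0,\eps]$.
\item[(b)] If $s$ is a top swap raising $y$ over $x$, then $D_s=\kappa+D_{s^*}$ for a lower swap $s^*$ raising $y$ over $x$ and a constant $\kappa$ with $|\kappa-1|\le3\eps$.
\item[(c)] $\|F(\phi)-p(\phi)\|=O(\eps)$ for every belief $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=(P,P')$ raise $y$ over $x$, and put $\phi_t=(1-t)\delta_P+t\delta_{P'}$. Then $(\phi_t)_{yx}=t$, so $D_s(t)=\frac{d}{dt}F^y(\phi_t)$.

(a) We have $F(\phi_t)=\sum_k\bar v_kb_{n,k}(t)$, where $\bar v_k$ is the average of $v$ over the profiles with $k$ copies of $P'$ and $n-k$ copies of $P$. The candidate $z=\tp(P)$ is not involved in the swap, so $F^z(\phi_t)$ is constant. By linear independence, $\bar v_k^z=\bar v_0^z\ge1-\eps$ for all $k$. Thus $c_k=\bar v_k^y$ lies in $[0,\eps]$.

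(b) Let $P$ begin with $x,y,z$. Consider the six orderings obtained by permuting these three candidates, and name each by its first three entries. Then $s=(xyz,yxz)$, and we take $s^*=(zxy,zyx)$. The three vectors
\begin{gather*}
(\delta_{yxz}-\delta_{xyz})-(\delta_{zyx}-\delta_{zxy}),\qquad
(\delta_{zyx}-\delta_{yzx})-(\delta_{xzy}-\delta_{xyz}),\\
(\delta_{xzy}-\delta_{zxy})-(\delta_{yxz}-\delta_{yzx})
\end{gather*}
sum to zero. Differentiating $F$ along them gives
\[
K_1(\phi_{yx})(e_y-e_x)+K_2(\phi_{zy})(e_z-e_y)+K_3(\phi_{xz})(e_x-e_z)=0
\]
for polynomials $K_1,K_2,K_3$ with $K_1=D_s-D_{s^*}$. At $\phi_t$, the $y$-coordinate reads $K_1(t)=K_2(0)$. So $K_1$ is a constant $\kappa$. Integrating it over $[0,1]$, we obtain
\[
\kappa=F^y(\delta_{yxz})-F^y(\delta_{xyz})-F^y(\delta_{zyx})+F^y(\delta_{zxy})\in[1-3\eps,\,1+\eps].
\]

(c) Suppose that we change a belief by moving mass from $P$ to $P'$, so that $\phi_{yx}$ rises from $a$ to $b$. Then $F$ changes by $(\int_a^bD_s)e_s$. The vector $p$ changes by $(b-a)e_s$ for a top swap, and does not change for a lower swap. By (a) and (b), $F-p$ changes by at most $4\eps$ in norm. At a point mass $\delta_{Q_0}$ we have $\|F-p\|\le\eps$. From there we reach $\phi$ in at most $m!\binom m2$ moves, by sending the mass $\phi(Q)$ along a direct chain to each $Q$ in turn.
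\end{proof}

We now pass from the whole electorate to the individual voters. Let $L(\phi)$ be the sum of $D_s(\phi_{yx})$ over all lower swaps $s$, where in each term $s$ raises $y$ over $x$.

\begin{lemma}\label{lem:individual}
Let $v$ be responsive on average, satisfy $\eps$-weak unanimity, and be strategy-proof w.r.t.~$\phi$. Then $\rho(\phi)=O(\eps+L(\phi))$.
\end{lemma}

\begin{proof}
We omit $\phi$ from the notation. By \eqref{eq:derivative}, $\sum_id_{i,s}=D_s(\phi_{yx})$ for every swap. All the $d_{i,s}$ are nonnegative, so for each voter $i$ their sum over the lower swaps is at most $L$. A direct chain between orderings with the same top consists of distinct lower swaps. Therefore
\[
\|F_i(P)-F_i(Q)\|\le L\qquad\text{whenever }\tp(P)=\tp(Q).
\]

For each pair $\{x,y\}$, choose one top swap that exchanges it, using the same choice for all voters. Fix $i$, and let $a_{xy}=a_{yx}$ be the number $d_{i,s}$ for this swap. Whenever $\tp(P)=y$ and $\tp(Q)=x$, we then have
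\[
F_i(P)-F_i(Q)=a_{xy}(e_y-e_x)+O(L).
\]
Add these equations around three orderings with distinct tops $x,y,z$. The $y$-coordinate gives $a_{xy}=a_{yz}+O(L)$. Any two pairs meet a common third pair, so all the numbers $a_{xy}$ agree up to $O(L)$.

Let $s_0$ be one of the chosen top swaps, and put $\ell_i=d_{i,s_0}\ge0$. We have shown that
\[
F_i(P)-F_i(Q)=\ell_i(e_{\tp(P)}-e_{\tp(Q)})+O(L)\qquad\text{for all }P,Q.
\]
The average of $F_i(Q)$ over $Q\sim\phi$ is $F$. Taking this average and using Lemma \ref{lem:derivatives}(c), we get
\[
F_i(P)=\ell_ie_{\tp(P)}+(1-\ell_i)p+O(\eps+L).
\]
By Lemma \ref{lem:derivatives}(b), the sum $\Lambda=\sum_i\ell_i$ satisfies $|\Lambda-1|\le3\eps+L$. Take $w_i=\ell_i/\Lambda$, or take any weights $w$ if $\Lambda=0$. In both cases $|w_i-\ell_i|\le|\Lambda-1|$, which proves the lemma.
\end{proof}

The three theorems now follow.

\begin{proof}[Proof of Theorems \ref{thm:all} and \ref{thm:one}]
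Suppose that $v$ is weakly strategy-proof and weakly unanimous, or that it satisfies the hypotheses of Theorem \ref{thm:one}. By Lemma \ref{lem:responsive} it is responsive on average. Lemma \ref{lem:derivatives}(a) with $\eps=0$ gives $L=0$. By Lemma \ref{lem:individual}, $\rho(\phi)=0$ at every belief w.r.t.~which $v$ is strategy-proof.

Conversely, equivalence at $\phi$ to a random dictatorship implies strategy-proofness w.r.t.~$\phi$, and equivalence at $\delta_P$ implies $v(P,\dots,P)=e_{\tp(P)}$.

A deterministic weakly unanimous rule is onto. Finally, let $v$ be deterministic, onto, and weakly strategy-proof, and let $\tp(P)=x$. At the uniform belief, $F^x>0$. Move the mass of each ordering to $P$ along a direct chain. None of these swaps lowers $x$, so $F^x$ never decreases, by Lemma \ref{lem:swap} and \eqref{eq:derivative}. Hence $F^x(\delta_P)>0$, which for a deterministic rule means that $v(P,\dots,P)=e_x$.
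\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
By Lemmas \ref{lem:responsive} and \ref{lem:individual}, it suffices to bound $D_s(\phi_{yx})$ for each lower swap $s$. Let $c_k\in[0,\eps]$ be as in Lemma \ref{lem:derivatives}(a).

Weak strategy-proofness gives $D_s\ge0$ on $[0,1]$, and $\int_0^1D_s=c_n-c_0\le\eps$. For a uniformly random $\phi$, the variable $\phi_{yx}$ has the $\mathrm{Beta}(m!/2,m!/2)$ distribution, whose density is $O(1)$. This proves (a). For $0<t<1$, the Cauchy-Schwarz inequality gives
\[
D_s(t)=\sum_kc_k\frac{k-nt}{t(1-t)}\,b_{n,k}(t)\le\eps\sqrt{\frac{n}{t(1-t)}},
\]
which proves (b). Part (c) follows from $D_s(t)=n\sum_k(c_{k+1}-c_k)b_{n-1,k}(t)\le\eps n$.
\end{proof}

A trace of dictatorship survives in every deterministic rule, and a little more information brings back the classical conclusion.

\begin{corollary}\label{cor:dictator}
Let $m\ge3$ and $n\ge2$, and let $v$ be deterministic, onto, and weakly strategy-proof.
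\begin{enumerate}
\item[(a)] For every $P$ there is a voter $i$ with $\lambda_i(\delta_P)=1$. Her top choice wins whenever all the others cast $P$.
\item[(b)] Suppose that fixing any one voter's ballot, in any way, leaves a weakly strategy-proof rule for the other voters. Then $v$ is dictatorial.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:weights}, the weights at $\delta_P$ are integers. They are nonnegative and sum to $1$.

(b) By \eqref{eq:weights}, each $\lambda_j$ is a polynomial. Given a swap $s$, choose a candidate $z$ not involved in it, and fix voter $j$'s ballot to be some $Q$ with top $z$. The remaining rule elects $z$ with probability $F_j^z(Q,\phi)=\lambda_j+(1-\lambda_j)p^z$. This rule is responsive on average and $\partial_sp^z=0$, so $(1-p^z)\partial_s\lambda_j=0$. Thus $\partial_s\lambda_j=0$ for all $s$, and $\lambda_j$ is constant. The voter from (a) therefore has weight $1$ at the uniform belief, so her top choice wins at every profile.
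\end{proof}

\section{Derandomizing Random Dictatorship}

By Corollary \ref{cor:dictator}(a), a deterministic rule must concentrate all power on one voter when the belief is a point mass. We now show that the effect of this constraint can be made to decay exponentially away from the point masses. Let $\eta(\phi)=1-\max_P\phi(P)$.

\begin{theorem}\label{thm:derandomize}
Let $m\ge3$ and $w\in\Delta([n])$.
\begin{enumerate}
\item[(a)] There is a deterministic, neutral, Pareto efficient, weakly strategy-proof rule such that
\[
\|\lambda(\phi)-w\|_1\le512\,e^{-\eta(\phi)n/56}\qquad\text{for every belief }\phi.
\]
\item[(b)] Suppose that $\max_iw_i\le1/2$ and $0<\eta\le1/3$. For every deterministic, onto, weakly strategy-proof rule, there is a belief $\phi$ with $\eta(\phi)\ge\eta$ and $\|\lambda(\phi)-w\|_1\ge\frac1{18}e^{-270\eta n}$.
\end{enumerate}
\end{theorem}

The obvious approach to (a) is to let one group of voters generate a random number that selects a dictator from the rest. But the members of that group then have weight zero. We will instead use four groups, arranged so that a voter's ballot affects who else may be selected, but never whether she is selected herself.

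Following \cite{HM13}, call a map $d:\P^n\to[n]$ \emph{impartial} if, for each $i$, whether $d(\vec P)=i$ does not depend on $P_i$.

\begin{lemma}\label{lem:impartial}
If $d$ is impartial, then the rule that elects the top choice of voter $d(\vec P)$ is equivalent at every belief $\phi$ to a random dictatorship, with weights $\lambda_i(\phi)=\Pr_{\vec P\sim\phi^n}[d(\vec P)=i]$.
\end{lemma}

\begin{proof}
Fix voter $i$'s ballot. Whatever it is, she is selected with probability $\lambda_i(\phi)$. For $j\ne i$, the event that $j$ is selected is independent of $P_j$. Conditional on this event, the winner therefore has distribution $p(\phi)$.
\end{proof}

We obtain randomness from the order in which a group's ballots appear, as in \cite{vN51,Eli72}.

\begin{lemma}\label{lem:extract}
Let $\ell\ge1$, and let $\mu$ be a distribution on a set of size $N$. There is a map from $\P^{\ell+1}$ to this set, invariant under renaming the candidates, whose distribution under $\phi^{\ell+1}$ is within $2\max(2,4N/\ell)\,e^{-\eta(\phi)\ell/7}$ of $\mu$ in $\ell_1$ distance, for every $\phi$.
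\end{lemma}

\begin{proof}
Rename the candidates so that the first ballot becomes a fixed ordering. The other ballots now form a word of length $\ell$. Let $T$ be the set of its distinct rearrangements, and let $r\in\{1,\dots,|T|\}$ be its lexicographic rank in $T$. Split $(0,1]$ into half-open intervals whose lengths are the probabilities of $\mu$, and output the element whose interval contains $r/|T|$. This map is invariant under renaming.

Condition on the first ballot. The letters of the word are i.i.d.~from a renamed copy of $\phi$, which has the same value $\eta=\eta(\phi)$. Given $T$, the rank $r$ is uniform, so the conditional $\ell_1$ error is at most $\min(2,N/|T|)$.

We may assume that $\eta>0$. By adding orderings one at a time until their mass reaches $\eta/2$, we find a set $S\subseteq\P$ whose mass under the renamed belief lies in $[\eta/2,1-\eta/2]$. Let $K$ be the number of letters in $S$, and put $k=\min(K,\ell-K)$. If $k\ge1$, then
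\[
|T|\ge\binom\ell k\ge\Bigl(\frac\ell k\Bigr)^k\ge\frac\ell k\,2^{k-1}\ge\frac\ell4\,2^{k/2}.
\]
So for all $k\ge0$ the conditional error is at most $\max(2,4N/\ell)\,2^{-k/2}$. Finally,
\[
\E[2^{-k/2}]\le\E[2^{-K/2}]+\E[2^{-(\ell-K)/2}]
\le2\Bigl(1-\frac\eta2\bigl(1-2^{-1/2}\bigr)\Bigr)^\ell\le2e^{-\eta\ell/7}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:derandomize}(a)]
For $n<20$ the bound exceeds $2$, and a dictatorship will do. Let $n\ge20$, and put $\ell=\lfloor(n-3)/4\rfloor-1\ge n/8$. Number the voters so that $w_1\ge\dots\ge w_n$. For $j=1,\dots,4$, let
\[
B_j=\{4k+j-1:1\le k\le\ell+1\},
\]
and let $R$ be the set of remaining voters. Write $W_j$ and $W_R$ for the total weights of these sets. Since $1\in R$, we have $W_R>0$. Each $i\in B_j$ has $4w_i\le w_{i-3}+\dots+w_i$, and these quadruples are disjoint for different members of $B_j$. Hence $W_j\le1/4$. Define a distribution $\mu_j$ on $B_j\cup R$ by
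\[
\mu_j(i)=4w_i\quad(i\in B_j),\qquad
\mu_j(i)=(1-4W_j)\,w_i/W_R\quad(i\in R).
\]
Then $(\mu_1+\dots+\mu_4)/4=w$.

Apply Lemma \ref{lem:extract} to the ballots of $B_j$ to obtain a bit $\beta_j$ and a nominee $\nu_j\in B_{j+1}\cup R$, with group indices taken modulo $4$. The target distribution is that of a fair bit together with an independent sample from $\mu_{j+1}$. Each string in $\{0,1\}^4$ matches exactly one of the eight patterns
\[
{*}001,\quad{*}110,\quad0{*}00,\quad1{*}11,\quad01{*}1,\quad10{*}0,\quad001{*},\quad110{*}.
\]
(This is a four-agent impartial rule with binary messages, of a kind considered by Holzman and Moulin.) Let $J$ be the position of the star in the pattern matched by $\beta_1\beta_2\beta_3\beta_4$. Select the voter $d=\nu_{J-1}$, and elect her top choice.

The map $d$ does not read the ballots in $R$. A voter $i\in B_j$ is selected exactly when $J=j$ and $\nu_{j-1}=i$. The first condition does not depend on $\beta_j$, and the second depends only on the ballots of $B_{j-1}$. So $d$ is impartial, and the rule is weakly strategy-proof by Lemma \ref{lem:impartial}. It is neutral because $d$ is invariant under renaming, and Pareto efficient because it elects some voter's top choice.

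If the four independent pairs $(\beta_j,\nu_j)$ had their target distributions, then $J$ would be uniform and independent of the nominees, and $d$ would have distribution $w$. In Lemma \ref{lem:extract} we have $N\le2n$ and $\ell\ge n/8$, so each pair has error at most $128e^{-\eta(\phi)n/56}$. Adding the four errors gives the bound.
\end{proof}

For the lower bound, we show that the power of the voter in Corollary \ref{cor:dictator}(a) cannot settle at its target too quickly.

\begin{proof}[Proof of Theorem \ref{thm:derandomize}(b)]
Fix $P\ne Q$, and let $i$ be the voter with $\lambda_i(\delta_P)=1$. Put $\phi_t=(1-t)\delta_P+t\delta_Q$ and $G(t)=\lambda_i(\phi_t)-w_i$. Then $G(0)\ge1/2$. By \eqref{eq:weights}, $G=\sum_kg_kb_{n-1,k}$ with $|g_k|\le2$. The coefficient of $t^k$ in $G$ is $\binom{n-1}k$ times the $k$th forward difference of $(g_j)$ at $0$, so its absolute value is at most $2(2n)^k/k!$.

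Let $r=\lceil150\eta n\rceil$, and let $G_r$ consist of the terms of $G$ of degree at most $r$. On $[0,2\eta]$,
\[
|G-G_r|\le2\sum_{k>r}\Bigl(\frac{4e\eta n}k\Bigr)^k\le2\sum_{k>r}12^{-k}=\frac2{11}\,12^{-r}.
\]
By the extremal property of the Chebyshev polynomial $T_r$, a polynomial of degree at most $r$ that is bounded in absolute value by $1$ on $[\eta,2\eta]$ has absolute value at most $T_r(3)\le6^r$ at $0$. With $M=\max_{[\eta,2\eta]}|G|$, we obtain
\[
\frac12\le G_r(0)\le6^r\Bigl(M+\frac2{11}\,12^{-r}\Bigr)\le6^rM+\frac1{11}.
\]
Hence $M\ge6^{-r}/3\ge e^{-270\eta n}/18$. Since $\eta\le1/3$, every $t\in[\eta,2\eta]$ has $\eta(\phi_t)\ge\eta$.
\end{proof}

\appendix

\section{Examples Showing that the Results Are Sharp}\label{app:examples}

We first show that parts (b) and (c) of Theorem \ref{thm:robust} have the right dependence on $\eps$ and $n$.

\begin{claim}
If $n\ge4$ and $\eps\le1/(4n)$, then some weakly strategy-proof rule satisfying $\eps$-weak unanimity has $\rho(\phi)\ge\eps(n-1)/2$ at a point mass. If $n$ is large enough and $\eps\le1/(4m\sqrt n)$, then some such rule has $\rho(\phi)=\Omega(\eps\sqrt n)$ at the uniform belief.
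\end{claim}

\begin{proof}
We mix in a vote between two candidates $x$ and $y$, and then transfer the other voters' influence on this vote to voter 1. Let $g(P)$ be $1$ if $P$ ranks $y$ above $x$, and $0$ otherwise. Choose a nonempty set $W\subseteq\{0,\dots,n-2\}$. Choose also a function $a:\P^{n-2}\to\{0,1\}$ that vanishes unless the number of its arguments with $g=1$ lies in $W$. Put
\[
K=\sum_{j\ge2}g(P_j),\qquad h(K)=\frac{|\{k\in W:k<K\}|}{|W|},\qquad
S=\sum_{j\ge2}\bigl(g(P_1)-g(P_j)\bigr)\,a(\vec P_{-\{1,j\}}),
\]
and define
\[
v(\vec P)=\frac{1-\eps}n\sum_ie_{\tp(P_i)}+\eps e_x+\eps\Bigl(h(K)+\frac S{|W|}\Bigr)(e_y-e_x).
\]
The coordinates sum to $1$, and they are nonnegative when $S=0$. We check the case $S\ne0$ below. Since $S=0$ when all ballots are identical, $v$ satisfies $\eps$-weak unanimity.

Fix $\phi$, and let $\bar a=\E_{\phi^{n-2}}[a]$. The $j$th term of $S$ has mean zero given the ballot of any voter other than $1$ and $j$. Hence, up to a vector that does not depend on $P$,
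\[
F_i(P,\phi)=\frac{1-\eps}n\,e_{\tp(P)}+\gamma_i\,g(P)(e_y-e_x),
\]
where
\[
\gamma_1=\frac{\eps(n-1)\bar a}{|W|},\qquad
\gamma_j=\frac\eps{|W|}\bigl(\Pr[\mathrm{Bin}(n-2,\phi_{yx})\in W]-\bar a\bigr)\ge0\quad(j\ge2).
\]
The true ballot maximizes the utility of each term, so $v$ is weakly strategy-proof. Comparing two ballots of voter 1 that begin with $z,x,y$ and with $z,y,x$, we get $\rho(\phi)\ge\gamma_1/2$.

For the first statement, take $W=\{0\}$, and let $a=1$ exactly when all its arguments have top $x$. If $S<0$, then $S=-1$ and $h(K)=1$, so $v(\vec P)\ge0$. If $S>0$, the first term of $v$ gives $x$ at least $(1-\eps)/2\ge1/4\ge\eps S$, so again $v(\vec P)\ge0$. At a point mass with top $x$ we have $\bar a=1$.

For the second, take $W=\{k:|k-(n-2)/2|\le\sqrt n\}$, so that $\sqrt n\le|W|\le3\sqrt n$. Let $a=1$ exactly when the count lies in $W$ and each of $x,y$ is the top of at least $n/(2m)$ arguments. If $S\ne0$, the first term of $v$ gives each of $x,y$ at least $1/(4m)\ge\eps|S|/|W|$, so $v(\vec P)\ge0$. At the uniform belief, Chebyshev's inequality gives $\bar a\ge1/2$ for large $n$.
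\end{proof}

The uniform belief is known to admit many strategy-proof rules \cite{MS04}. In fact the exceptions to Theorem \ref{thm:one} are dense. Note that a rule equivalent at $\phi$ to a random dictatorship elects $y$ with probability exactly $p^y(\phi)$.

\begin{claim}
There is a dense set of beliefs $\phi$ with the following property. For every candidate $y$, every $r\ge1$, and all large enough $n$, some deterministic weakly unanimous rule is strategy-proof w.r.t.~$\phi$ and elects $y$ with probability at least $1-2^{-r}$.
\end{claim}

\begin{proof}
Fix a candidate $x$, and consider the beliefs with $\Pr[\mathrm{Bin}(N,p^x(\phi))\ge k]=1/2$ for some $N$ and $k$. They are dense, by the law of large numbers and the intermediate value theorem. Form $r$ pairs of groups of $N$ voters, all disjoint and not containing voter 1. Give a group the bit $1$ if at least $k$ of its members rank $x$ first, and $0$ otherwise. Elect voter 1's top choice if the two bits agree in every pair, and elect $y$ otherwise. This rule is weakly unanimous. Whatever a single voter reports, all pairs agree with probability exactly $2^{-r}$, independently of $P_1$. So voter 1 does best by reporting truthfully, and all other voters are indifferent.
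\end{proof}

\emph{Super-weak unanimity} \cite{LLP15} asks only that each candidate win surely at some profile where all voters rank that candidate first. Without anonymity this is too little.

\begin{claim}
For $n=2m$, there is a weakly strategy-proof, super-weakly unanimous rule for which every $F_i(P,\phi)$ is the uniform lottery.
\end{claim}

\begin{proof}
Split the voters into two groups of size $m$, and number the candidates and the members of each group by $\mathbb Z_m$. A group is \emph{marked} if exactly $m-1$ of its ballots are identical, and its \emph{mark} is the position of the remaining ballot. If both groups are marked, elect the sum of the marks. Otherwise elect a uniformly random candidate. For any voter, the other group's mark is uniform given that it exists, and is independent of her own group's ballots. So she expects the uniform lottery. Any two marks can be produced by ballots that all have a prescribed top choice, which gives super-weak unanimity.
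\end{proof}

Finally, one might hope to strengthen Theorem \ref{thm:all} by showing that every deterministic rule in it selects a dictator impartially. This is false.

\begin{claim}
For $n=6$, some deterministic, onto, weakly strategy-proof rule is not of the form in Lemma \ref{lem:impartial}.
\end{claim}

\begin{proof}
Number the orderings and the candidates, and let $\sigma=\operatorname{sign}(P_3-P_4)\operatorname{sign}(P_5-P_6)$. Elect the larger of $\tp(P_1)$ and $\tp(P_2)$ if $\sigma=1$, the smaller if $\sigma=-1$, and $\tp(P_1)$ if $\sigma=0$. Given $P_1$, $P_2$, and any one other ballot, the values $\sigma=1$ and $\sigma=-1$ are equally likely. So every voter expects the same lotteries as under the impartial rule that selects voter 2 if $\sigma=-1$ and voter 1 otherwise. The rule is therefore weakly strategy-proof, and it is clearly onto. But if $\sigma=1$ and voters 1 and 2 both rank the largest candidate first, then no single voter can change the outcome. An impartially selected dictator always can.
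\end{proof}

\end{document}
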